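# Persistent Oscillations in Koopman Spectral Wasserstein Gradient Descent: A Non-Reversible Counterexample at Full Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the convergence guarantee of Koopman Spectral Wasserstein Gradient Descent (KSWGD) does not extend to non-reversible trajectory data, even when the Koopman generator is known and inverted exactly. Our target is the uniform law on a torus of revolution. The data process is Brownian motion with a smooth divergence-free shear drift of large strength $\gamma$. The target is locally exponentially stable, yet from an open set of smooth positive densities the mean-field flow has no weak limit, and its KL divergence stays of order $\gamma^{-2}$ forever. The example satisfies the operator-error condition of the KSWGD analysis with constant $1+O(\gamma^{-1/2})$. Any constant below $1$ gives exponential convergence, so this threshold is sharp. We also prove global convergence for weak drifts, for rigid rotations of any speed, and on the circle.

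## 1 Introduction

Particle methods generate samples from a distribution $\pi$ by transporting an initial law along a deterministic velocity field. Laplacian-adjusted Wasserstein gradient descent (LAWGD) builds this field from the inverse Langevin generator. Its KL divergence decays like $e^{-t}$, whatever the Poincaré constant (Chewi et al., 2020).

Data-driven versions learn the generator from static samples (Li & Marzouk, 2025) or, in KSWGD, from trajectories (Xu et al., 2025). The KSWGD analysis measures the departure from LAWGD by a relative operator error $\varepsilon$. It obtains the rate $e^{-(1-\varepsilon)t}$, up to a truncation bias.

Koopman estimators apply equally well to non-reversible diffusions, so it is natural to ask whether KSWGD needs only that the data have invariant law $\pi$. There are good reasons to expect so. A drift that preserves $\pi$ never reduces the spectral gap of the diffusion (Hwang et al., 2005). The inverse generator still has a positive quadratic form, and $\pi$ is still the only smooth positive stationary density of the flow.

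The closest later work does not decide this question. Global convergence results for Coulomb flows (Boufadène & Vialard, 2025; Chizat et al., 2026) and for spectrally nonnegative energies (Lin & Rigollet, 2026) concern symmetric kernels, for which an energy decreases. The trajectory-based sampler of Xu & Ishikawa (2026) is designed for reversible diffusions. We know of no earlier non-convergent example for the exact inverse of an elliptic Markov generator.

In this paper we answer the question negatively and make three contributions. First, on the torus used in the first experiment of Xu et al. (2025), we construct a drift for which an open set of initial densities oscillates forever under the full-rank flow. Second, we show that this happens with $\varepsilon$ arbitrarily close to $1$, and that it rules out error bounds with a rank-independent rate and vanishing bias for Galerkin truncations. Third, we show that the failure needs a strong drift, shear, and at least two dimensions.

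## 2 Preliminaries

Section 2.1 introduces the data process, and Section 2.2 the flow built from it.

### 2.1 Koopman Generator

Let $\pi\propto e^{-V}$ be a smooth probability density on a closed connected Riemannian manifold. Let $\mathcal L=-\Delta+\nabla V\cdot\nabla$, with spectral gap $\lambda_*>0$. For a smooth vector field $b$ with $\operatorname{div}(\pi b)=0$, the diffusion
$$
dX_t=(-\nabla V+b)(X_t)\,dt+\sqrt2\,dB_t
$$
has invariant law $\pi$ and Koopman generator $\mathcal A=-\mathcal L+b\cdot\nabla$. The operator $b\cdot\nabla$ is skew in $L^2_\pi$. Hence $\mathcal K=(-\mathcal A)^{-1}$ exists on the mean-zero space $L^2_0(\pi)$, and it maps $H^s$ to $H^{s+2}$.

### 2.2 Preconditioned Wasserstein Flow

Write $\rho_t=d\mu_t/d\pi$ and $f_t=\rho_t-1$. By *full-rank KSWGD* we mean
$$
\partial_t\mu_t=\operatorname{div}(\mu_t\nabla u_t),\qquad u_t=\mathcal Kf_t. \tag{1}
$$
There is no truncation, estimation, particle or time-step error in (1). For $b=0$ it is LAWGD.

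All initial densities below are smooth and positive. The standard energy method for transport equations (Majda & Bertozzi, 2002, Chapter 3) gives a unique smooth positive solution, which persists while $\|\rho_t\|_\infty+\|u_t\|_{C^2}$ is bounded. On a surface, a bound on $\|f_t\|_{H^2}$ suffices. A stationary solution has $\int|\nabla u|^2d\mu=0$, so it equals $\pi$.

Following Xu et al. (2025), define the defect $\delta(f)=\mathcal L\mathcal Kf-f$, which here equals $b\cdot\nabla\mathcal Kf$. Integration by parts gives
$$
\frac{d}{dt}\mathrm{KL}(\mu_t\|\pi)=-\langle f_t,\mathcal Lu_t\rangle_\pi=-\|f_t\|_\pi^2-\langle f_t,\delta(f_t)\rangle_\pi. \tag{2}
$$
Their Assumption 4.6 is the following condition, imposed along the trajectory:
$$
|\langle f,\delta(f)\rangle_\pi|\le\varepsilon\|f\|_\pi^2. \tag{3}
$$
At full rank there is no spectral tail. Since $\mathrm{KL}(\mu_t\|\pi)\le\|f_t\|_\pi^2$, the proof of their Theorem 4.8 gives
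$$
\mathrm{KL}(\mu_t\|\pi)\le e^{-(1-\varepsilon)t}\,\mathrm{KL}(\mu_0\|\pi)\qquad\text{whenever }\varepsilon<1. \tag{4}
$$

## 3 A Shear Drift on the Torus

Under a strong drift, small density fluctuations behave as weakly damped waves. We choose the drift so that exactly three waves interact and sustain one another.

### 3.1 Operator-Theoretic Reduction

Let $\pi$ be normalized area on the torus of revolution with radii $R_1>R_2>0$. Let $x$ be the azimuth, $\varphi$ the meridian angle, and $\varrho=R_1+R_2\cos\varphi$. With $dy=R_2\,d\varphi/\varrho$, the metric is $\varrho^2(dx^2+dy^2)$, and
$$
\frac1{\varrho}=\frac{R_1-R_2\cos\nu y}{R_1^2-R_2^2},\qquad \nu=\frac{\sqrt{R_1^2-R_2^2}}{R_2}. \tag{5}
$$
Indeed, both sides solve $s''=R_1/R_2^2-\nu^2s$ with the same data at $y=\varphi=0$. The coordinate $y$ has period $2\pi/\nu$. A subscript $0$ marks flat differential operators in $(x,y)$, and $\langle\cdot\rangle$ is the flat average.

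For smooth functions $m(y)>0$ and $h(y)$, and large $\gamma$, set
$$
m_\gamma=m+h/\gamma,\qquad \Omega_\gamma=m_\gamma/\varrho^2,\qquad b_\gamma=\gamma\,\Omega_\gamma(y)\,\partial_x. \tag{6}
$$
This drift rotates each parallel at its own speed, so it is divergence-free. We have
$$
-\mathcal A=\Omega_\gamma(\mathcal E-\gamma\partial_x),\qquad \mathcal E=-m_\gamma^{-1}\Delta_0 .
$$
The operator $\mathcal E$ is self-adjoint in $L^2(m_\gamma)$ and commutes with $\partial_x$. In the variables $T=t/\gamma^2$, $f=\Omega_\gamma G/\gamma$ and $u=w/\gamma^2$, equation (1) becomes
$$
\partial_TG=-\gamma\mathcal Ew+m_\gamma^{-1}\operatorname{div}_0(\Omega_\gamma G\nabla_0w),\qquad G=\gamma^{-1}\mathcal Ew-\partial_xw. \tag{7}
$$
Here $\langle m_\gamma G\rangle=0$. We use the norm $\|G\|^2=\langle m_\gamma(\mathcal EG)^2\rangle$, which is equivalent to the $H^2$ norm uniformly for large $\gamma$.

### 3.2 Spectral Design

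The eigenfunctions of $-m^{-1}\Delta_0$ are $W(y)e^{ikx}$, where $W$ is a real periodic solution of
$$
W''+(\lambda m-k^2)W=0,\qquad \langle mW^2\rangle=1. \tag{8}
$$
For $k\ne0$, call $\omega=\lambda/k$ the *frequency* of the mode. Put $\Omega=m/\varrho^2$.

**Lemma 3.1 (An isolated resonance).** *There is a smooth $m>0$ for which the problems (8) with $k\ge1$ have the following properties.*

*(a) The number $1$ is an eigenvalue for $k=1$, with eigenfunction $W_1$. The number $4$ is a double eigenvalue for $k=2$, with eigenspace $E$. No other eigenvalue is double.*

*(b) If $\lambda,\lambda',\lambda''$ are eigenvalues for $k,k',k+k'$ and*
$$\lambda/k+\lambda'/k'=\lambda''/(k+k'),$$
*then $k=k'=\lambda=\lambda'=1$ and $\lambda''=4$.*

*(c) The function $W_1^2$ and the three products formed from a basis of $E$ are linearly independent.*

*(d) The linear forms on $E\subset L^2(m)$ given by*
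$$
F(W)=\big\langle\Omega\,(W_1W_1'W'+2W_1^2W)\big\rangle,\qquad
H(W)=\big\langle\Omega\,(\tfrac12W_1W_1'W'-W_1'^2W+2W_1^2W)\big\rangle
$$
*are linearly independent, and their inner product $F\cdot H$ is positive.*

*Proof.* See Appendix A.1.

For an orthonormal basis $W_2,W_3$ of $E$, write $F_j=F(W_j)$ and $H_j=H(W_j)$. If $W_2\in\ker F$, then $H_2\neq0$ by (d). A small rotation of this basis therefore makes
$$
\alpha=-F_2H_2
$$
positive and as small as we wish. Then $N=F_3H_3/\alpha=1+F\cdot H/\alpha$ is as large as we wish. Fix a basis with $N$ large enough for Lemma 3.2 below. By (c), choose a smooth $h$ with
$$
\langle hW_1^2\rangle=\langle hW_2W_3\rangle=0,\qquad\langle hW_2^2\rangle=1,\qquad\langle hW_3^2\rangle=-N. \tag{9}
$$
This completes the definition of $b_\gamma$.

### 3.3 Amplitude Dynamics

Index the nonconstant modes as $\phi_j=W_je^{ik_jx}$, with $\phi_{-j}=\bar\phi_j$ when $k_j\ne0$. The modes $\pm1,\pm2,\pm3$ are called *active*. A superscript $\gamma$ marks the corresponding quantities for $m_\gamma$, and $G_j=\langle m_\gamma G\bar\phi_j^\gamma\rangle$. The limiting equations for the active amplitudes will be
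$$
\begin{aligned}
\dot A_1&=-A_1-i\bar A_1(H_2A_2+H_3A_3),\\
\dot A_2&=-(4-2i)A_2-iF_2A_1^2,\\
\dot A_3&=-(4+2iN)A_3-iF_3A_1^2.
\end{aligned} \tag{10}
$$
They are invariant under the rotations $(A_1,A_2,A_3)\mapsto(e^{is}A_1,e^{2is}A_2,e^{2is}A_3)$.

**Lemma 3.2 (A stable oscillation).** *For all sufficiently large $N$, there are a rotation-invariant open set $O\subset\{A_1\ne0\}$, a continuous rotation-invariant $\Phi:O\to[0,\infty)$, and $c,\eta>0$ with the following properties. The function $\Phi$ vanishes somewhere, and $\{\Phi\le\eta\}$ is compact. Solutions of (10) starting in this set remain in it and satisfy $\Phi(A(T))\le e^{-cT}\Phi(A(0))$.*

*Proof.* See Appendix A.2.

**Proposition 3.3 (Averaging).** *Let $\gamma_n\to\infty$, and let $G^n$ be smooth solutions of (7) on $[0,T_0]$ with $\|G^n(T)\|$ uniformly bounded. Along a subsequence, for every mode with $k_j\neq0$,*
$$e^{i\gamma_n\omega_jT}G^n_j(T)\to A_j(T)\quad\text{uniformly on }[0,T_0].$$
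*The triple $(A_1,A_2,A_3)$ solves (10), each inactive limit satisfies $|A_j(T)|=e^{-\omega_j^2T}|A_j(0)|$, and*
$$
\limsup_n\|G^n(T_0)\|^2\le\sum_{k_j\ne0}\lambda_j^2|A_j(T_0)|^2. \tag{11}
$$

*Proof.* See Appendix A.3.

**Remark 3.4.** The averaging follows the filtering method of Schochet (1994). Using squares of eigenfunctions to remove resonances generically is in the spirit of Privat & Sigalotti (2010). Here one resonance and one double eigenvalue must survive while all others are removed.

## 4 Convergence and Lower Bound Analysis

Section 4.1 treats the full-rank flow, and Section 4.2 draws a consequence for truncations.

### 4.1 Full-Rank Analysis

We begin with three situations in which non-reversibility is harmless.

**Proposition 4.1 (Convergent cases).** *In each case below, $\mathrm{KL}(\mu_t\|\pi)\to0$ exponentially along (1).*

*(a) The drift satisfies $\|b\|_\infty^2<\lambda_*$.*

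*(b) The operator $b\cdot\nabla$ commutes with $\mathcal L$. This includes rigid rotation of the torus at any speed.*

*(c) The manifold is a circle, with any $\pi$ and $b$ as in Section 2.1.*

*Proof.* See Appendix A.4, which also shows that these solutions are global.

**Theorem 4.2 (Persistent oscillation).** *Let $\pi$ be normalized area on a torus of revolution with $R_1>R_2>0$, and let $b_\gamma$ be the drift of Section 3. There are $c,C,\gamma_0>0$ such that the following hold for every $\gamma\ge\gamma_0$.*

*(i) Condition (3) holds for all $f\in L_0^2(\pi)$ with $\varepsilon=1+C\gamma^{-1/2}$.*

*(ii) If $\|\rho_0-1\|_{H^2}\le c/\gamma$, then $\rho_t\to1$ exponentially in $H^2$.*

*(iii) There is a nonempty set $\mathcal U_\gamma$, open in the $H^2$ topology among smooth positive densities, from which the solution of (1) is global and satisfies*
$$
\tfrac12\le\rho_t\le\tfrac32,\qquad c\gamma^{-2}\le\mathrm{KL}(\mu_t\|\pi)\le C\gamma^{-2}\qquad\text{for all }t\ge0.
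$$
*For these initial densities, $\mu_t$ has no weak limit as $t\to\infty$.*

*Proof.* See Appendix A.5.

**Remark 4.3.** By (4), every $\varepsilon<1$ forces convergence. By Theorem 4.2, no $\varepsilon>1$ does, even for exact inverses of Markov generators with the correct invariant law. In particular, replacing KL by another Lyapunov functional cannot extend the range past $1$. We do not decide the endpoint $\varepsilon=1$.

### 4.2 Finite-Rank Analysis

Let $\Pi_r$ project onto the first $r$ nonconstant eigenfunctions of $\mathcal L$. With this dictionary and unlimited stationary data, generator EDMD returns $\Pi_r\mathcal A\Pi_r$ (Klus et al., 2020). Let $\mu_t^r$ solve (1) with $\mathcal K$ replaced by $\mathcal K_r=(-\Pi_r\mathcal A\Pi_r)^{-1}\Pi_r$.

**Corollary 4.4 (No rank-uniform bound).** *Fix $\gamma\ge\gamma_0$ and $\rho_0\in\mathcal U_\gamma$. There is no bound*
$$\mathrm{KL}(\mu^r_t\|\pi)\le\psi(t)+\beta_r,$$
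*valid for all $t$ and all large $r$, with $\psi(t)\to0$ as $t\to\infty$ and $\beta_r\to0$ as $r\to\infty$.*

*Proof.* See Appendix A.6.

**Remark 4.5.** Xu et al. (2025) write the inverse as an orthogonal eigenfunction expansion. For a non-normal generator that expression need not equal the inverse. Our results concern the inverse itself and its Galerkin approximations. They do not contradict the theorems of that paper, which assume a small $\varepsilon$.

## 5 Wave Interpretation of the Failure

In (10), $F$ describes how the fundamental wave drives its second harmonics, and $H$ describes how they act back. For a rigid rotation, KL dissipation prevents these interactions from producing growth. Shear on the curved torus makes $F$ and $H$ point in different directions. The double eigenvalue then lets us select a harmonic with $F_2H_2<0$, so that it and the fundamental amplify each other.

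This sign pattern is known in plasma physics as explosive instability, and its saturation by a nonlinear frequency shift is classical (Weiland & Wilhelmsson, 1977). Our third mode supplies the shift. As $N\to\infty$, a rescaling reduces (10) to
$$
\dot a=-a+\bar aP+\tfrac i2|a|^2a,\qquad \dot P=-(4-2i)P+a^2,
$$
which has the stable periodic orbit $a=\sqrt8\,e^{3iT}$, $P=(1-i)e^{6iT}$. The origin is also stable, so linearizing at the target cannot reveal the failure.

## 6 Conclusion

Trajectories with the correct invariant law do not guarantee that KSWGD converges, even with perfect knowledge of their generator. Non-convergence occurs on an open set, in the lowest possible dimension, and arbitrarily close to the threshold of the existing error bound. The persistent error in our example is of order $\gamma^{-2}$. Whether a non-reversible drift can sustain an error of order one remains open.

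## References

- Boufadène, S. and Vialard, F.-X. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. *SIAM J. Math. Anal.*, 2025.
- Chewi, S., Le Gouic, T., Lu, C., Maunu, T., and Rigollet, P. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*, 2020.
- Chizat, L., Colombo, M., Colombo, R., and Fernández-Real, X. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
- Hwang, C.-R., Hwang-Ma, S.-Y., and Sheu, S.-J. Accelerating diffusions. *Ann. Appl. Probab.*, 15, 2005.
- Kato, T. *Perturbation Theory for Linear Operators*. Springer, 1976.
- Klus, S., Nüske, F., Peitz, S., Niemann, J.-H., Clementi, C., and Schütte, C. Data-driven approximation of the Koopman generator. *Physica D*, 406, 2020.
- Li, F. and Marzouk, Y. Diffusion map particle systems for generative modeling. *Found. Data Sci.*, 2025.
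- Lin, Z. and Rigollet, P. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.
- Majda, A. and Bertozzi, A. *Vorticity and Incompressible Flow*. Cambridge University Press, 2002.
- Privat, Y. and Sigalotti, M. The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent. *ESAIM Control Optim. Calc. Var.*, 16, 2010.
- Schochet, S. Fast singular limits of hyperbolic PDEs. *J. Differential Equations*, 114, 1994.
- Weiland, J. and Wilhelmsson, H. *Coherent Non-Linear Interaction of Waves in Plasmas*. Pergamon, 1977.
- Xu, Y. and Ishikawa, I. Backward Kolmogorov transport: sampling invariant laws of reversible diffusions from trajectory data. arXiv:2609.32664, 2026.
- Xu, Y., Li, F., Fujisawa, M., Cheng, X., Marzouk, Y., and Ishikawa, I. Generative modeling through Koopman spectral analysis: an operator-theoretic perspective. arXiv:2512.18837, 2025.

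## A Theory

### A.1 Proof of Lemma 3.1

We use first-order perturbation theory in the following form (Kato, 1976, Chapters II and VII). Let $(U_i)$ be an orthonormal basis of the eigenspace of (8) for a pair $(k,\lambda)$. If $g$ is small in the sup norm, the nearby eigenvalues for the weight $m+g$ are those of a symmetric matrix, smooth in $g$, of the form
$$
S(g)=\lambda\,\mathrm{Id}-\lambda\big(\langle gU_iU_j\rangle\big)_{ij}+O(\|g\|_\infty^2). \tag{12}
$$
A unit eigenvector $(c_i)$ corresponds to an eigenfunction that is $C^1$-close to $\sum c_iU_i$. Thus the gradients of the entries of $S$ are multiples of the products $U_iU_j$.

Fix sixteen disjoint closed arcs of positive length on the $y$-circle. Suppose finitely many such spectral quantities have gradients that are linearly independent off the arcs. By the inverse function theorem, we can then assign them any nearby values with a small smooth perturbation supported off the arcs.

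**Step 1: the resonance.** Put $z=\nu y+\pi/4$. For the constant weight $1+\nu^2$, the pair $(1,1)$ has eigenfunctions $\cos z,\sin z$, and the pair $(2,4)$ has eigenfunctions $\cos2z,\sin2z$. Let $S_1,S_2$ be their matrices (12). Impose five conditions: $S_2=4\,\mathrm{Id}$, and the first column of $S_1$ is $(1,0)^\top$. Their gradients span
$$\{1,\ \cos2z,\ \sin2z,\ \cos4z,\ \sin4z\},$$
so they are independent on every interval.

Add to the constant weight a small smooth function that takes sixteen different constant values on the arcs. Restore the five conditions by a correction off the arcs, using the implicit function theorem. The resulting $m$ is as close to $1+\nu^2$ as we wish. It has an eigenfunction $W_1$ for $(1,1)$ close to a multiple of $\cos z$, and $(2,4)$ is double. All later perturbations vanish on the arcs.

On each arc, products of solutions of (8) are restrictions of entire functions. A linear relation among products that holds off the arcs holds to infinite order at their endpoints. It therefore holds everywhere.

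**Step 2: making $(1,1)$ simple.** Suppose it is double. We claim that the six products from the two eigenspaces are independent. The three products from either space are independent, so a relation would give a nonzero function $Y$ in both spans. Products of solutions of $W''+k^2(m-1)W=0$ satisfy
$$Y'''+k^2\big(4(m-1)Y'+2m'Y\big)=0.$$
Using this for both $k=1$ and $k=2$ gives $Y'''=0$. By periodicity $Y$ is constant, and then $m'Y=0$. Since $m$ is not constant, $Y=0$, which proves the claim. We can thus move the second eigenvalue for $k=1$ while keeping the other five conditions. Call the resulting weight $m_*$.

**Step 3: an independence criterion.** Take at most five distinct pairs $(k_i,\lambda_i)$ with $k_i\ge1$. The numbers $\kappa_i=k_i^2-\lambda_is$ are nonzero and pairwise distinct for all but at most $5+10$ values of $s$. Hence this holds when $s$ is the value of $m$ on at least one arc. Call that arc *good*.

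On a good arc, products for the $i$th pair lie in the span of $1$ and $e^{\pm2\sqrt{\kappa_i}y}$. Suppose $Y_i$ is a quadratic form in the eigenfunctions of the $i$th pair, and $\sum_iY_i=0$ off the arcs. Then every $Y_i$ is constant on the good arc.

The forms that are constant there make up a single line, spanned by the rank-two form $e^{\sqrt{\kappa_i}y}\cdot e^{-\sqrt{\kappa_i}y}$. Two consequences follow.

- A nonzero multiple of a square cannot occur as $Y_i$ in such a relation.
- A double eigenspace has a traceless form that cannot occur as $Y_i$, since its traceless forms make up a plane.

The first consequence gives (c).

**Step 4: removing other coincidences.** Let $\mathcal M$ consist of the smooth weights in a small sup-norm neighborhood of $m_*$ that agree with it on the arcs, keep the simple eigenvalue at $1$, and keep the double eigenvalue at $4$. These are four constraints, with independent gradients by (c). The set $\mathcal M$ is locally closed in $C^\infty$, so it is a Baire space.

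Order the eigenvalues for each $k$. Properties (a) and (b) then amount to countably many open conditions. We show that each is dense in $\mathcal M$.

Suppose another eigenvalue is double. By Step 3, some traceless component of its matrix (12) has a gradient independent of the four constraint gradients. We can therefore split it within $\mathcal M$.

Next suppose a relation excluded by (b) holds. After splitting, we may assume that every pair in it other than $(2,4)$ is simple. At least one pair differs from $(1,1)$ and $(2,4)$, and these two are fixed on $\mathcal M$. The remaining terms of
$$\lambda/k+\lambda'/k'-\lambda''/(k+k')$$
have as gradient a combination of squares from distinct pairs. Its coefficients are nonzero, because only the first two modes can coincide and they enter with the same sign. By Step 3, this gradient is independent of the constraint gradients. We can therefore break the relation within $\mathcal M$.

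Baire's theorem now gives weights satisfying (a)–(c) arbitrarily close to $m_*$.

**Step 5: the couplings.** By continuity, it suffices to check (d) at the constant weight, with $W_1=\cos z$ and the basis $(\cos2z,\sin2z)$. Normalization contributes only a common positive factor. By (5), $\Omega$ is proportional to
$$
p-2R_1R_2\cos\nu y+q\sin2z,\qquad p=R_1^2+\tfrac12R_2^2,\quad q=\tfrac12R_2^2 .
$$
The functions multiplying $\Omega$ in $F$ and in $F-H$ are as follows.

| $W$ | in $F$ | in $F-H$ |
|---|---|---|
| $\cos2z$ | $\frac{1+\nu^2}2+\cos2z+\frac{1-\nu^2}2\cos4z$ | $\frac{\nu^2}2(\cos2z-\cos4z)$ |
| $\sin2z$ | $\sin2z+\frac{1-\nu^2}2\sin4z$ | $\frac{\nu^2}2(\sin2z-\sin4z)$ |

Averaging gives
$$
F=\Big(\frac{(1+\nu^2)p}2,\ \frac q2\Big),\qquad H=\Big(\frac{(1+\nu^2)p}2,\ \frac q2-\frac{\nu^2q}4\Big).
$$
These vectors are independent. Their inner product is positive because $p>q>0$. ∎

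### A.2 Proof of Lemma 3.2

Set $a=\sqrt\alpha A_1$, $P=-iH_2A_2$ and $Q=-iH_3A_3$. This change is invertible because $\alpha,N\neq0$. It gives
$$
\dot a=-a+\bar a(P+Q),\qquad\dot P=-(4-2i)P+a^2,\qquad\dot Q=-(4+2iN)Q-Na^2.
$$
On $\{a\ne0\}$, coordinates modulo rotation are
$$I=|a|^2,\qquad\zeta=P\bar a/a,\qquad\xi=Q\bar a/a-iI/2 .$$
With $\vartheta=I+2\operatorname{Im}(\zeta+\xi)$, they satisfy
$$
\begin{aligned}
\dot I&=2I\big(\operatorname{Re}(\zeta+\xi)-1\big),\\
\dot\zeta&=-(4-2i+i\vartheta)\zeta+I,\\
\dot\xi&=-\big(4+i(2N+I+\vartheta)\big)\xi-iI(1+\zeta)+I^2/2.
\end{aligned}
$$
For $\xi=0$, the first two equations have the equilibrium $I=8$, $\zeta=1-i$. Their Jacobian in $(I,\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ is
$$
J=\begin{pmatrix}0&16&0\\0&-4&2\\-1&-4&-6\end{pmatrix},\qquad\det(s-J)=(s+2)(s+4)^2 .
$$

Divide the third equilibrium equation by $N$. At $1/N=0$ it reads $-2i\xi=0$. The implicit function theorem gives an equilibrium of the full system within $O(1/N)$ of $(8,1-i,0)$. Its Jacobian is
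$$
\begin{pmatrix}J&B_1\\B_2&Z\end{pmatrix}+O(1/N),
$$
where $B_1,B_2$ are bounded and $Z$ is multiplication by $-4-i(2N+14)$. Conjugate this matrix by
$$
\mathrm{Id}+\begin{pmatrix}0&-B_1Z^{-1}\\Z^{-1}B_2&0\end{pmatrix}.
$$
Since $Z^{-1}=O(1/N)$, the result is $\operatorname{diag}(J,Z)+O(1/N)$.

The matrix $J$ is stable, and the symmetric part of $Z$ is $-4\,\mathrm{Id}$. A quadratic Lyapunov function for $J$, plus the squared norm of the last component, is therefore a strict Lyapunov function for large $N$. It decays exponentially along the nonlinear flow near the equilibrium. Let $\Phi$ be its pullback to the original variables. Small sublevel sets are compact because the rotation group is compact. ∎

### A.3 Proof of Proposition 3.3

Constants are independent of large $\gamma$. We omit the index $n$.

**Step 1: energy.** Put $D=\mathcal Ew$. Since $\partial_x$ is skew and commutes with $\mathcal E$, the second equation of (7) shows that $-\gamma D$ contributes exactly $-\|D\|^2$ to $\frac12\frac d{dT}\|G\|^2$.

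The nonlinear term has the form $v\cdot\nabla_0G+gG$, where
$$v=\varrho^{-2}\nabla_0w,\qquad g=m_\gamma^{-1}\operatorname{div}_0(\Omega_\gamma\nabla_0w).$$
Elliptic regularity gives $\|v\|_{H^3}+\|g\|_{H^2}\le C\|D\|$. In two dimensions, $H^2$ is an algebra contained in $L^\infty$, and $H^1\subset L^4$. Hence $\mathcal E(gG)$ and the commutator $[\mathcal E,v\cdot\nabla_0]G$ have $L^2$ norm at most $C\|D\|\|G\|$. The remaining term is
$$
\big\langle m_\gamma\,\mathcal EG\;v\cdot\nabla_0\mathcal EG\big\rangle=-\tfrac12\big\langle\operatorname{div}_0(m_\gamma v)(\mathcal EG)^2\big\rangle ,
$$
which is at most $C\|D\|\|G\|^2$. By Young's inequality, every smooth solution satisfies
$$
\frac d{dT}\|G\|^2\le-\|D\|^2+C\|G\|^4. \tag{13}
$$
Under our hypothesis, $\int_0^{T_0}\|D\|^2dT$ is therefore bounded.

In coordinates, $G_j=(\gamma^{-1}\lambda_j^\gamma-ik_j)w_j$ and $D_j=\lambda_j^\gamma w_j$. The Rayleigh quotient gives $k_j^2\le C\lambda_j^\gamma$, so
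$$
|G_j|^2\le\big(\gamma^{-2}+C/\lambda_j^\gamma\big)|D_j|^2. \tag{14}
$$

**Step 2: individual modes.** We have
$$
\dot G_j=-\gamma D_j+\mathcal N_j,\qquad\mathcal N_j=-\big\langle\Omega_\gamma G\,\nabla_0w\cdot\nabla_0\bar\phi_j^\gamma\big\rangle .
$$
For fixed $j$, $|\mathcal N_j|\le C_j\|G\|\|D\|$. Thus $\mathcal N_j$ is bounded in $L^2(0,T_0)$.

If $k_j=0$, then $D_j=\gamma G_j$, so $G_j\to0$ in $L^2(0,T_0)$. Duhamel's formula for $\dot G_j=-\gamma^2G_j+\mathcal N_j$ also gives
$$\|D_j\|_{L^1}\le\gamma^{-1}\big(|G_j(0)|+\|\mathcal N_j\|_{L^1}\big)\to0 .$$
Hence $w_j\to0$ in $L^1(0,T_0)$.

If $k_j\ne0$, then (12) gives $\omega_j^\gamma=\omega_j+\sigma_j/\gamma+O(\gamma^{-2})$ with $\sigma_j$ real. By (9),
$$(\sigma_1,\sigma_2,\sigma_3)=(0,-2,2N).$$
With suitable signs, $W_j^\gamma\to W_j$ in $C^1$. For $j=2,3$, this holds because the first-order matrix in (12) is diagonal with distinct entries. Furthermore,
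$$
w_j=\big(i/k_j+o(1)\big)G_j,\qquad
\gamma D_j=\frac{(\omega_j^\gamma)^2+i\gamma\omega_j^\gamma}{1+(\omega_j^\gamma/\gamma)^2}\,G_j .
$$
Thus $A_j^\gamma=e^{i\gamma\omega_jT}G_j$ satisfies
$$
\dot A_j^\gamma=-\big(\omega_j^2+i\sigma_j+o(1)\big)A_j^\gamma+e^{i\gamma\omega_jT}\mathcal N_j. \tag{15}
$$
These derivatives are bounded in $L^2(0,T_0)$. Arzelà–Ascoli and a diagonal argument give uniform limits $A_j$.

**Step 3: the nonlinear limit.** Fix $j$. Replacing $G$ and $w$ in $\mathcal N_j$ by their modes with $\lambda_l\le\Lambda$ changes it by at most $C_j\Lambda^{-1}\|G\|\|D\|$. Here we use that $\lambda_l^\gamma/\lambda_l\to1$ uniformly in $l$, by min–max. It therefore suffices to pass to the limit in each term $G_lw_{l'}$ of the integrated equation (15).

Such a term is present only if $k_l+k_{l'}=k_j$. If $k_l=0$ or $k_{l'}=0$, it tends to zero in $L^1(0,T_0)$ by Step 2. Otherwise it is a uniformly convergent function times $e^{i\gamma(\omega_j-\omega_l-\omega_{l'})T}$. Its integral tends to zero unless $\omega_l+\omega_{l'}=\omega_j$.

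By Lemma 3.1(b), the only surviving terms, apart from conjugates, are the following for $s\in\{2,3\}$.

| $j$ | $(l,l')$ | contribution to $\dot A_j$ |
|---|---|---|
| $s$ | $(1,1)$ | $-iF_sA_1^2$ |
| $1$ | $(-1,s)$ | $-\frac i2F_s\bar A_1A_s$ |
| $1$ | $(s,-1)$ | $i\langle\Omega W_s(W_1'^2-W_1^2)\rangle\bar A_1A_s$ |

The last two add up to $-iH_s\bar A_1A_s$. This proves (10). Inactive modes receive no nonlinear term, which gives their stated decay.

**Step 4: the terminal norm.** Let $\mathcal S(T)=\sum_{k_j\ne0}\lambda_j^2|A_j(T)|^2$. It is finite at $T=0$ by Fatou's lemma, and continuous by the decay just proved.

By (14), modes with $\lambda_j>\Lambda$ contribute $O(\gamma^{-2}+\Lambda^{-1})$ to $\int_0^{T_0}\|G\|^2dT$. Modes with $k_j=0$ contribute $O(\gamma^{-2})$. Hence $\limsup\int\|G\|^2\le\int\mathcal S$ over every subinterval. By (13), for $0<s<T_0$,
$$
\|G(T_0)\|^2\le\frac1s\int_{T_0-s}^{T_0}\|G\|^2dT+Cs .
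$$
Letting $\gamma\to\infty$ and then $s\to0$ proves (11). ∎

### A.4 Proof of Proposition 4.1

We first check that solutions of (1) are global. Along characteristics,
$$\frac d{dt}\log\rho=-\mathcal Lu=1-\rho-b\cdot\nabla u .$$
For a finite $p$ larger than the dimension, elliptic regularity and $\int\rho\,d\pi=1$ give $\|\nabla u\|_\infty\le C\|\rho\|_\infty^{1-1/p}$. The term $-\rho$ dominates at a large maximum, so $\rho$ stays bounded. For large $s$, the logarithmic elliptic estimate then gives $\|u\|_{C^2}\le C\log(e+\|f\|_{H^s})$. The $H^s$ energy estimate excludes blow-up, as in the Beale–Kato–Majda argument (Majda & Bertozzi, 2002, Section 3.3).

(a) We have $\|\nabla u\|_\pi^2=\langle u,f\rangle_\pi$, so $\|\nabla u\|_\pi\le\lambda_*^{-1/2}\|f\|_\pi$. Thus (3) holds with $\varepsilon=\|b\|_\infty\lambda_*^{-1/2}<1$, and (4) applies.

(b) Commutation and skewness give $\langle\mathcal Lu,b\cdot\nabla u\rangle_\pi=0$. Hence $\langle f,\mathcal Lu\rangle_\pi=\|\mathcal Lu\|_\pi^2$, and
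$$\|f\|_\pi^2=\|\mathcal Lu\|_\pi^2+\|b\cdot\nabla u\|_\pi^2\le(1+\|b\|_\infty^2/\lambda_*)\|\mathcal Lu\|_\pi^2 .$$
Now use (2) and $\mathrm{KL}\le\|f\|_\pi^2$.

(c) Choose $s\in\mathbb R/\mathbb Z$ so that $d\pi=ds$. Then $\mathcal Au=(au_s)_s+ju_s$, with $a>0$ smooth and $j$ constant. The velocity $v=-au_s$ satisfies $v_s+jv/a=f$. The case $j=0$ is covered by (a). By reflection, assume $j>0$, and put $\beta=j/a$.

Let $U$ be a periodic primitive of $f$, with its additive constant chosen so that $U_t=-\rho v$. The function $\bar U=U-v$ solves $\bar U_s=\beta(U-\bar U)$, so
$$
\bar U(s)=\int_{-\infty}^s\beta(\sigma)\,e^{-\int_\sigma^s\beta}\,U(\sigma)\,d\sigma .
$$
This is an average of $U$ whose kernel on the circle is bounded below by some $c>0$. Also,
$$U_t+vU_s=-v=\bar U-U .$$
Therefore $\max U$ decreases at rate at least $c(\max U-\int U)$, and $\min U$ increases at rate at least $c(\int U-\min U)$. It follows that $\|v\|_\infty\le\operatorname{osc}U\le e^{-ct}\operatorname{osc}U|_{t=0}$. Finally,
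$$
\frac d{dt}\mathrm{KL}=-\int fv_s\,ds=-\|f\|_\pi^2+\int\beta fv\,ds\le-\tfrac12\mathrm{KL}+Ce^{-2ct},
$$
and Grönwall's inequality concludes. ∎

### A.5 Proof of Theorem 4.2

(i) Let $u=\mathcal Kf$, $e=\delta(f)=\gamma\Omega_\gamma u_x$ and $X=\langle\mathcal Lu,e\rangle_\pi$. Since $f=\mathcal Lu-e$,
$$
\langle f,e\rangle_\pi=X-\|e\|_\pi^2,\qquad\|f\|_\pi^2=\|\mathcal Lu\|_\pi^2+\|e\|_\pi^2-2X .
$$
Consequently $|\langle f,e\rangle_\pi|\le\|f\|_\pi^2+|X|$. Integration by parts gives
$$X=\gamma\langle\Omega_\gamma'u_xu_y\rangle/\langle\varrho^2\rangle .$$
Only the part $u^{\ne}$ of $u$ with $k\ne0$ contributes. With $g=f/\Omega_\gamma$, we have $u_j=g_j/(\lambda_j^\gamma-i\gamma k_j)$. Hence
$$
\gamma^2\langle m_\gamma u_x^2\rangle\le\sum_j|g_j|^2,\qquad
\langle|\nabla_0u^{\ne}|^2\rangle=\sum_{k_j\ne0}\frac{\lambda_j^\gamma|g_j|^2}{(\lambda_j^\gamma)^2+\gamma^2k_j^2}\le\frac1{2\gamma}\sum_j|g_j|^2 .
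$$
Cauchy–Schwarz gives $|X|\le C\gamma^{-1/2}\|f\|_\pi^2$.

(ii) The nonzero eigenvalues $\lambda_j^\gamma$ are bounded below uniformly, so (14) gives $\|D\|\ge c\|G\|$. By (13), $\|G\|$ decays exponentially if it starts below a constant independent of $\gamma$. Since $f=\Omega_\gamma G/\gamma$, this proves (ii).

(iii) Let $G^\perp$ be $G$ with its active modes removed, and define
$$
\mathcal V(G)=\Phi(G_1,G_2,G_3)+\|G^\perp\|^2,
$$
with $\mathcal V=\infty$ if $(G_1,G_2,G_3)\notin O$. Let $2c_0>0$ be the minimum of $|A_1|$ on $\{\Phi\le\eta\}$.

On $\{\mathcal V\le\eta\}$ we have $\|G\|\le M$, with $M$ independent of large $\gamma$. By (13), there is $T_0>0$, also independent of $\gamma$, such that solutions starting in this set exist and satisfy $\|G\|\le2M$ on $[0,T_0]$. We claim that for all large $\gamma$,
$$
\mathcal V(G(0))\le\eta\quad\Longrightarrow\quad\mathcal V(G(T_0))\le\eta\ \text{ and }\ \min_{[0,T_0]}|G_1|\ge c_0. \tag{16}
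$$

If not, take counterexamples with $\gamma_n\to\infty$ and apply Proposition 3.3. For the limit, set
$$
\mathcal V_\infty(T)=\Phi(A_1,A_2,A_3)+\sum_{j\text{ inactive},\ k_j\neq0}\lambda_j^2|A_j|^2 .
$$
Compactness of $\{\Phi\le\eta\}$ and Fatou's lemma give $\mathcal V_\infty(0)\le\eta$. All frequencies satisfy $|\omega_j|\ge1/\max m$. Lemma 3.2 and Proposition 3.3 therefore give $\mathcal V_\infty(T_0)<\eta$, and $|A_1|\ge2c_0$ throughout $[0,T_0]$.

On the active modes, the filtering factors $(e^{i\gamma T},e^{2i\gamma T},e^{2i\gamma T})$ form a rotation, which preserves $O$ and $\Phi$. Subtracting the convergent active terms from (11) now yields
$$\limsup_n\mathcal V(G^n(T_0))\le\mathcal V_\infty(T_0)<\eta .$$
Also $|G^n_1|\to|A_1|$ uniformly. This contradicts the choice of the counterexamples and proves (16).

Equation (7) is autonomous, so (16) can be iterated. Every solution with $\mathcal V(G(0))\le\eta$ thus satisfies
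$$\|G(T)\|\le2M,\qquad|G_1(T)|\ge c_0\qquad\text{for all }T\ge0 .$$
It follows that $\|f_t\|_\infty\le C/\gamma\le\frac12$ and $\|f_t\|_\pi\ge c/\gamma$. When $|f|\le\frac12$, KL is comparable to $\|f\|_\pi^2$, which gives the stated bounds.

Let $\mathcal U_\gamma$ consist of the smooth densities $1+\Omega_\gamma G/\gamma$ with $\mathcal V(G)<\eta$. This set is open. It is nonempty because it contains the purely active states with $\Phi=0$.

Finally, $G_1$ is a constant multiple of $\int\bar\phi_1^\gamma\,d\mu_t$. By (13) and (15), the derivative of $e^{i\gamma T}G_1$ is bounded in $L^2$ on each interval $[nT_0,(n+1)T_0]$, uniformly in $n$ and $\gamma$. Let $\tau=O(1/\gamma)$ be the first positive time with $e^{i\gamma\tau}=-1$. Then
$$
|G_1(nT_0+\tau)+G_1(nT_0)|\le C\gamma^{-1/2}<c_0\qquad\text{for all }n .
$$
Since $|G_1|\ge c_0$, the coefficient $G_1$ cannot converge. Hence $\mu_t$ has no weak limit. ∎

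### A.6 Proof of Corollary 4.4

The operator $\mathcal B=\mathcal L^{-1}(b_\gamma\cdot\nabla)$ is compact on mean-zero $H^4$, and $1-\mathcal B$ is invertible. Thus $\Pi_r\mathcal B\to\mathcal B$ in norm, and
$$\mathcal K_r=(1-\Pi_r\mathcal B)^{-1}\Pi_r\mathcal L^{-1}$$
is uniformly bounded from $H^2$ to $H^4$ and converges strongly to $\mathcal K$.

The difference $e=\rho^r-\rho$ satisfies
$$
\partial_te=\operatorname{div}\big(e\,\nabla\mathcal K_r(f+e)\big)+\operatorname{div}\big(\rho\,\nabla(\mathcal K_re+(\mathcal K_r-\mathcal K)f)\big).
$$
Fix a finite time interval. On it, $\rho$ is bounded in $H^3$. The transport estimate from Step 1 of Appendix A.3 gives, while $\|e\|_{H^2}\le1$,
$$
\frac d{dt}\|e\|_{H^2}^2\le C\|e\|_{H^2}^2+C\|(\mathcal K_r-\mathcal K)f_t\|_{H^4}^2 .
$$
The last term tends to zero uniformly on the interval, because the trajectory is compact in $H^2$. By Grönwall's inequality, $\rho_t^r\to\rho_t$ in $H^2$, and hence uniformly in space. Therefore
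$$\lim_{r\to\infty}\mathrm{KL}(\mu_t^r\|\pi)=\mathrm{KL}(\mu_t\|\pi)\ge c\gamma^{-2}\qquad\text{for every }t .$$
A bound of the stated form would give $\psi(t)\ge c\gamma^{-2}$ for all $t$, contradicting $\psi(t)\to0$. ∎
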